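\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Distribution-free learning of reconstruction functions\\
from binary Gaussian measurements alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

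\begin{document}
\maketitle

\begin{abstract}
Reconstruction networks trained on binary measurements alone have been observed
to come close to networks trained with ground truth. The theory behind these
methods concerns the identification of a low-dimensional signal set, and does
not bound the error of a network trained on a finite random sample. We give
finite-sample bounds for every distribution of unit-norm signals in $\R^n$ and
every finite class $\F$ of reconstruction functions. From $N$ noiseless binary
vectors, split evenly among $G$ Gaussian operators with $m\ge2$ rows, we select
a member of $\F$ whose expected excess risk, in angular or normalized squared
error, is at most
\[
22\sqrt{\frac{\log|\F|}{N}+\frac{n\log(e+emG/n)}{G}} .
\]
The first term is the worst-case rate for selecting a member of $\F$ with ground
truth. The second depends on neither the class nor the distribution. For the
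angular error it is necessary up to a logarithmic factor when $n$ is large,
$(\log n)^2\le m\le n^{1/5}$ and $n\log m\le G\le n^{11/10}$. The proof uses an
unbiased estimate of the supervised loss of a function that reads all $m$ bits,
with variance bounded by an absolute constant. The squared-error bound extends to
Gaussian noise of known level. We also obtain a faster noiseless rate in angular
error against functions that read fewer bits. Our algorithms are explicit but not
computationally efficient.
\end{abstract}

\section{Introduction}

Many sensors keep one bit of each measurement, and in many of their applications
the signals behind the bits are never available. We model such a sensor as
\begin{equation}\label{eq:model}
y=\sign(Ax+\sigma\xi)\in\{-1,1\}^m ,
\end{equation}
where $x$ lies on the unit sphere $\Sp$, $A\in\R^{m\times n}$ is known, $\xi$ is
an unobserved standard Gaussian vector, and $\sigma\ge0$ is a known level of
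noise or dither. The main case is $\sigma=0$.

\citet{tj23} asked whether a reconstruction function can be learned when each
training signal is seen once, through one of $G$ operators, and only in binary
form. For Gaussian operators and $\sigma=0$, they proved that a signal set of
box-counting dimension below $k$ is determined by the complete list of its binary
codes, to within an error of order $(k+n/G)/m$ up to a logarithm. They also found
in experiments that a self-supervised network comes close to the same network
trained with ground truth.

These two findings are far apart. The theorem concerns a set and not a trained
network, it requires low dimension, and the list of codes can be exponentially
long in $k$. Supervised learning has none of these restrictions. For any signal
distribution and any finite class $\F$, empirical risk minimization on $N$ clean
signals has excess risk $\mathcal O(\sqrt{\log|\F|/N})$. For a network with $W$
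weights stored in fixed precision, $\log|\F|=\mathcal O(W)$.

There are two obstacles to a guarantee of this kind for binary data. First, the
loss involves the unknown signal. One can hold out some bits and try to predict
them, but this evaluates a function with fewer inputs than the one we want to
train. Second, there are usually far fewer operators than weights. A network can
then overfit the operators, however many signals are measured with each of them.

We show that both obstacles can be overcome. The results below assume Gaussian
operators with $m\ge2$ rows and the same number of training signals per operator,
and they hold in expectation. They are stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\log|\F|}{N}+\frac HG,\qquad H=n\log\Big(e+\frac{emG}{n}\Big).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item For every signal distribution and finite class $\F$, we select from
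noiseless binary data a member of $\F$ with excess risk at most
$22\sqrt\Lambda$, in angular or normalized squared error
(Theorem~\ref{thm:main}). The size of the class is divided by the number of
signals, and only the ambient dimension is divided by the number of operators.
For the squared error, noise multiplies the bound by $\sqrt{1+\sigma^2}$.
\item For the same losses, we construct an unbiased estimate of the supervised
loss of an arbitrary reconstruction function from $(y,A)$ alone. No bit is held
out, and the second moment is at most $5(1+\sigma^2)$ (Theorem~\ref{thm:ure}).
\item We show that both terms of $\Lambda$ are needed when $\sigma=0$. The first
is needed even with ground truth, for learners that return a member of $\F$ and
for $\log|\F|$ up to exponential in $\min\{m,n\}$
(Proposition~\ref{prop:samples}). The second is needed up to a logarithm for all
learners, in angular error, when $(\log n)^2\le m\le n^{1/5}$,
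$n\log m\le G\le n^{11/10}$ and $n$ is large (Theorem~\ref{thm:lower}).
\item For $\sigma=0$ and angular error, if the members of $\F$ read only $m-j$
bits, we learn a function, not necessarily in $\F$, whose risk is at most
$1+\epsilon$ times the best in $\F$ plus $18\Lambda/(\epsilon j)$
(Theorem~\ref{thm:fast}). For signals from an unknown Lipschitz generator with
$k$ inputs and $W$ weights, this gives error $(k+W/N+n/G)/m$ up to logarithms.
\end{itemize}
Table~\ref{tab:summary} collects the general bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|c|}
\hline
Training data & Setting & Expected excess risk & Result\\ \hline
Clean signals & Output in $\F$ & $\gtrsim\sqrt{\log|\F|/N}$
 & Proposition~\ref{prop:samples}\\ \hline
Binary, $N=\infty$ & $G=\kappa n\log m$, $\kappa\ge1$
 & $\gtrsim1/\sqrt{\kappa\log(2\kappa)}$ & Theorem~\ref{thm:lower}\\ \hline
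Binary & $\F$ reads $m$ bits & $\le22\sqrt\Lambda$ & Theorem~\ref{thm:main}\\ \hline
Binary & $\F$ reads $m-j$ bits & $\le\epsilon R^*+18\Lambda/(\epsilon j)$
 & Theorem~\ref{thm:fast}\\ \hline
\end{tabular}
\caption{Bounds for noiseless Gaussian measurements and angular error, where
$R^*$ is the smallest risk in $\F$. The upper bounds hold for every distribution
and finite class. The lower bounds hold in the worst case, in the parameter
ranges given in Section~\ref{sec:lower}.}
\label{tab:summary}
\end{table}

\subsection*{Related Work}

\paragraph{Learning from measurements alone.}
The closest work is that of \citet{tj23}, from which we take the problem and the
idea of studying the tessellation produced by all the operators together. For
linear measurements, \citet{bora18} identify the signal distribution from
infinitely many operators, and \citet{tcd22} identify low-dimensional models from
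finitely many. See \citet{td26} for a survey. Our upper bounds do not go through
identification. Recovery guarantees for one-bit measurements, from sparse signals
\citep{jacques13} to general priors \citep{ma26}, assume that the model or a good
approximation of it is given.

\paragraph{Self-supervised losses.}
Stein's unbiased risk estimate \citep{stein81} applies to Gaussian denoising.
With an incomplete operator it only evaluates the error in the row space
\citep{eldar09}. Splitting losses \citep{yaman20,millard23,daras23,sechaud25}
recover the optimal estimator for a subset of the measurements, provided the
remaining rows vary enough given this subset. That condition fails for finitely
many incomplete Gaussian operators, since any row determines the others.
\citet{walder26} obtain exact results under an invariance assumption, and
\citet{klug23} study sample complexity when an unbiased training loss is
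available. We know of no earlier distribution-free guarantee at the supervised
rate for the model~\eqref{eq:model}.

\paragraph{Online learning and kernels.}
Our algorithm couples two known updates. One is the averaged mixture of
exponential weights \citep{vovk90,yang99}. The other is multiplicative fitting of
a distribution \citep{csiszar75,hardt10}. Training on a simulated distribution
that suitable tests cannot tell from the truth is the principle of loss outcome
indistinguishability \citep{gopalan23}, and our tests are betting scores in the
sense of \citet{shafer21}. The new step is to run the first update once per
signal and the second once per operator, which separates the two terms of
$\Lambda$. The unbiased estimate combines the inclusion criterion for
reproducing kernels \citep{aronszajn50} with the classical series for $\arcsin^3$
\citep{borwein07}.

\section{Preliminaries}\label{sec:prelim}

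Let $n,m\ge2$, let logarithms be natural, and set $\sign(0)=1$. A Gaussian
operator is an $m\times n$ matrix with independent $\mathcal N(0,1)$ entries. The
signal distribution $\mu$ is an arbitrary probability measure on $\Sp$, fixed
before the operators are drawn.

A \emph{learner} receives independent Gaussian operators $A_1,\dots,A_G$ and
$N=Gb$ binary vectors
\[
y_{g,i}=\sign(A_gx_{g,i}+\sigma\xi_{g,i}),\qquad g=1,\dots,G,\quad i=1,\dots,b,
\]
where the signals $x_{g,i}\sim\mu$ and the noise vectors are all independent. It
may be randomized. It returns a \emph{reconstruction function}, that is, a
measurable map $(y,A)\mapsto f(y,A)\in\R^n$.

We use two losses with values in $[0,1]$. The \emph{angular loss} is the metric
$\ell(z,x)=d(z,x)=\frac1\pi\arccos\ip zx$, for outputs $z\in\Sp$. The
\emph{squared loss} is $\ell(z,x)=\frac14\|z-x\|^2$, for outputs with
$\|z\|\le1$. The angular loss is only used with $\sigma=0$.

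\begin{definition}[Risk]
The risk of $f$ under a distribution $\nu$ is $R_\nu(f)=\E\,\ell(f(y,A),x)$,
where $x\sim\nu$, $A$ is an independent Gaussian operator and $y$ follows
\eqref{eq:model}. The excess risk of $\hat f$ over a finite class $\F$ is
$R_\mu(\hat f)-\min_{f\in\F}R_\mu(f)$.
\end{definition}

The risk is thus measured on a new operator. Our upper bounds also apply to the
training operators when $G\ge2$. To reconstruct signals measured by $A_g$, run
the learner on the other $G-1$ operators. Then $A_g$ is new to it, and $\Lambda$
at most doubles.

We write $P_{A,\nu}$ for the law of $y$ when $A$ is fixed and $x\sim\nu$, and
$P_{A,\nu}[\phi]$ for the mean of $\phi(y)$ under this law. For a point mass we
write $P_{A,x}$. The uniform probability on $\Sp$ is $\omega$, and the standard
Gaussian measure on $\R^n$ is $\gamma$. We use three standard facts.
\begin{enumerate}
\item[(F1)] The signs of two jointly Gaussian standard variables with correlation
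$t$ have correlation $s(t)=\frac2\pi\arcsin t$. In particular, a Gaussian
hyperplane separates $x,z\in\Sp$ with probability $d(x,z)=\frac12(1-s(\ip xz))$.
On $[0,1]$ we have $2t/\pi\le s(t)\le t$.
\item[(F2)] $M$ affine hyperplanes cut $\R^n$ into at most
$\sum_{i\le n}\binom Mi\le(e+eM/n)^n$ regions. If they contain the origin, there
are at most $2(e+eM/(n-1))^{n-1}$ regions \citep{cover65}.
\item[(F3)] For $z\in\Sp$ we have $\omega\{x:|\ip xz|>t\}\le2e^{-nt^2/2}$
\citep{ball97} and $\omega\{x:d(x,z)\le r\}\le(\pi r)^{n-1}$. The latter holds
because the convex hull of the cap lies in a ball of radius $\pi r$, and so has
smaller surface area.
\end{enumerate}

\section{Distribution-Free Learning from Binary Observations}

We first determine what cannot be achieved. We then construct the unbiased
estimate and state the upper bounds. The learners that attain them are described
in Section~\ref{sec:alg}.

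\subsection{Lower Bounds on the Excess Risk}\label{sec:lower}

The usual lower bound for supervised learning holds in our measurement model.

\begin{proposition}\label{prop:samples}
Let $\sigma=0$, and let $p$ be an integer with
$1\le p\le\min\{N,e^{n/16},\frac14(3/2)^m\}$. For either loss there is a class
$\F$ of size $2^p$ with the following property. Every rule that selects a member
of $\F$ from $N$ clean signals has expected excess risk at least
$\frac1{24}\sqrt{p/N}$ for some $\mu$.
\end{proposition}

\begin{proof}
By (F3) and a union bound, there are $v_1,\dots,v_p\in\Sp$ with
$|\ip{v_k}{v_l}|\le1/2$ for $k\ne l$. Put $\epsilon=\frac13\sqrt{p/N}$. For
$\theta\in\{-1,1\}^p$, let $\mu_\theta$ give mass $(1\pm\epsilon\theta_k)/(2p)$
to $\pm v_k$. Let $f_\theta(y,A)=\theta_kv_k$ if $k$ is the only index with
$y=\pm\sign(Av_k)$, and let $f_\theta(y,A)=v_1$ if there is no such unique index.
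When $x=\pm v_k$, the index is unique with probability at least
$1-2p(2/3)^m\ge1/2$. Hence
\[
R_{\mu_\theta}(f_{\theta'})-R_{\mu_\theta}(f_\theta)
\ge\frac{\epsilon}{2p}\,|\{k:\theta_k'\ne\theta_k\}| .
\]
If $\theta$ and $\theta'$ differ in one entry, the Kullback--Leibler divergence
between their $N$-sample laws is
$\frac{N\epsilon}p\log\frac{1+\epsilon}{1-\epsilon}\le\frac13$. Their total
variation distance is therefore below $1/2$. By Assouad's lemma
\citep[Theorem~2.12]{tsybakov09}, every rule gets at least $p/4$ entries wrong in
expectation, for some $\theta$.
\end{proof}

The next bound is specific to learning from measurements. It holds for learners
that know the laws $P_{A_g,\mu}$ exactly, and hence for every $N$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for
$\sigma=0$ and the angular loss. Let $n\ge n_0$, $(\log n)^2\le m\le n^{1/5}$ and
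$G\le n^{11/10}$, and put $\kappa=\max\{1,G/(n\log m)\}$. There is a finite class
$\F$ such that every learner that receives $(A_g,P_{A_g,\mu})_{g\le G}$ and
returns any reconstruction function $\hat f$ satisfies, for some $\mu$,
\[
\E R_\mu(\hat f)-\min_{f\in\F}R_\mu(f)\ge\frac c{\sqrt{\kappa\log(2\kappa)}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard distribution has about
$\kappa\log(2\kappa)$ random atoms per binary code. A function that knows the
atoms gains by averaging those that match the observed code. A learner only sees
how many atoms have each code under each operator, and these counts are too few
to locate the atoms.

\subsection{An Unbiased Estimate of the Supervised Loss}

By (F1), the angular loss is the probability of mispredicting one additional bit.
The risk of a function of $m$ bits is therefore a statistic of $m+1$ bits of the
same signal, and we observe only $m$. The next theorem shows that the missing bit
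is not needed.

\begin{theorem}\label{thm:ure}
Let $m\ge2$. Consider the squared loss with $\sigma\ge0$, or the angular loss
with $\sigma=0$. For every reconstruction function $f$ there is a measurable
function $U_f(y,A)$ such that, for every fixed $x\in\Sp$,
\[
\E\,U_f(y,A)=\E\,\ell(f(y,A),x)
\qquad\text{and}\qquad
\E\,U_f(y,A)^2\le5(1+\sigma^2).
\]
The expectations are over the Gaussian operator and the noise in
\eqref{eq:model}.
\end{theorem}

The construction is in Appendix~\ref{app:ure}. After freezing all but two of the
rows, the only term that cannot be observed is a correlation of three bits.
Lemma~\ref{lem:three} rewrites every such correlation as a statistic of a single
bit, with an $L^2$ norm that is larger by a factor of at most $\sqrt3$ in every
dimension. No smoothness of $f$ is required.

\paragraph{Remark.}
Two rows are necessary. If $m=1$, every distribution that is invariant under
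$x\mapsto-x$ produces a fair random bit, and the data cannot distinguish between
such distributions.

\subsection{A Sufficient Condition for Matching Supervised Learning}

One could minimize the empirical mean of $U_f$ over $\F$. However, $U_f$ is
unbiased only on average over the operator, and the data contain $G$ operators.
The usual union bound then requires $G\gtrsim\log|\F|$, that is, about as many
operators as weights. Our main result removes this requirement.

\begin{theorem}\label{thm:main}
Let $m\ge2$. Consider the squared loss with $\sigma\ge0$, or the angular loss
with $\sigma=0$. For every finite class $\F$ there is a learner that returns
$\hat f\in\F$ and satisfies, for every distribution $\mu$ on $\Sp$,
\[
\E R_\mu(\hat f)\le\min_{f\in\F}R_\mu(f)
+22\sqrt{(1+\sigma^2)\Big(\frac{\log|\F|}N+\frac{n\log(e+emG/n)}G\Big)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For bounded $\sigma$, an excess risk of
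$\epsilon\le1$ is reached as soon as
\[
N\gtrsim\frac{\log|\F|}{\epsilon^2}
\qquad\text{and}\qquad
G\gtrsim\frac{n\log(m/\epsilon)}{\epsilon^2},
\]
with $N$ a multiple of $G$. The first condition is the supervised one, and the
second does not involve the class. For $G=\kappa n\log m$ with $\kappa\ge1$, we
have $H/G\lesssim\log(2\kappa)/\kappa$. In the setting of
Theorem~\ref{thm:lower} with unlimited data, the upper and lower bounds thus
differ by a factor $\mathcal O(\log(2\kappa))$. In particular, the best
worst-case excess risk in that setting tends to zero if and only if
$G/(n\log m)\to\infty$.

\subsection{Sample Complexity with Spare Measurements}

For low-dimensional signals the best risk is itself small, and a relative bound
is more informative. We obtain one by comparing with functions that depend only
on the first $m-j$ rows and bits.

\begin{theorem}\label{thm:fast}
Consider the angular loss with $\sigma=0$. Let $1\le j<m$ and $0<\epsilon\le1$,
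and let $\F$ be a finite class of functions of the first $m-j$ rows and bits.
There is a learner, whose output need not belong to $\F$, such that for every
distribution $\mu$ on $\Sp$,
\[
\E R_\mu(\hat f)\le(1+\epsilon)\min_{f\in\F}R_\mu(f)
+\frac{18}{\epsilon j}\Big(\frac{\log|\F|}N+\frac HG\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. When $j$ is proportional to $m$, the
size of the class is divided by $mN$, the total number of recorded bits. We apply
this to families of signal models. Write $d(x,Q)=\min_{q\in Q}d(x,q)$.

\begin{corollary}\label{cor:models}
Consider the angular loss with $\sigma=0$, and let $\Q$ be a finite family of
nonempty finite subsets of $\Sp$. There is a learner such that, for every $\mu$,
\[
\E R_\mu(\hat f)\le
\min_{Q\in\Q}\Big(4\,\E_{x\sim\mu}\,d(x,Q)+\frac{12\log|Q|}m\Big)
+\frac{36}m\Big(\frac{\log|\Q|}N+\frac HG\Big).
\]
\end{corollary}

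\begin{proof}
Let $m'=\lfloor m/2\rfloor\ge m/3$. For $q\in Q$, let $X_q$ count the first $m'$
bits on which $\sign(Aq)$ and $y$ differ, and let $f_Q$ return a minimizer
$\hat q$ of $X_q$. For fixed $x$, the variable $X_q$ is binomial with parameters
$m'$ and $d(x,q)$, so $\E e^{-X_q}\le e^{-m'd(x,q)/2}$. Jensen's inequality gives
\[
\E\max_{q\in Q}\big(\tfrac12m'd(x,q)-X_q\big)\le\log|Q| .
\]
Since $\E X_{\hat q}\le m'd(x,Q)$, we get
$\E\,d(x,\hat q)\le2d(x,Q)+2\log|Q|/m'$. Now apply Theorem~\ref{thm:fast} to
$\{f_Q:Q\in\Q\}$ with $\epsilon=1$ and $j=m-m'\ge m/2$.
\end{proof}

\begin{example}[Unknown generator]
Let $\Gamma:[0,1]^W\times[0,1]^k\to\Sp$ be $C_\Gamma$-Lipschitz from the supremum
norm to $d$, with $C_\Gamma\ge1$. Suppose that $\mu$ is supported on the range of
$\Gamma(w,\cdot)$ for some unknown weights $w$. Using $\lceil C_\Gamma m\rceil$
grid points in each coordinate, we obtain
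\[
\E R_\mu(\hat f)\lesssim\frac1m\Big[\Big(k+\frac WN\Big)\log(2C_\Gamma m)
+\frac nG\log\Big(e+\frac{emG}n\Big)\Big].
\]
With $N\ge W/k$ and $G\ge n/k$, the error is of order $k/m$ up to logarithms,
which is the rate for a known generator. The number of binary vectors is linear
in $W$, whereas the bound $\mathcal O(G(m\sqrt n/k)^{5k})$ of \citet{tj23} on the
number of distinct codes is exponential in $k$.
\end{example}

\begin{example}[Box-counting dimension]
Suppose only that the support of $\mu$ is covered by $\delta^{-k}$ balls of
radius $\delta=k/m\le1/2$, with $k\ge1$. Take for $\Q$ all nonempty sets of at
most $\delta^{-k}$ points from a $\delta$-net of $\Sp$ of size at most
$(3/\delta)^n$. For $N\ge n(m/k)^k$ the error is
$\mathcal O\big(\frac km\log\frac mk+\frac H{mG}\big)$. This has the order
$(k+n/G)/m$, up to a logarithm, that was conjectured by \citet{tj23}. Their
conjecture concerns the maximal error of a particular centroid rule. We bound the
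mean error of a different rule, and do not settle it.
\end{example}

A counting argument shows that the last two terms of Corollary~\ref{cor:models}
have the right order.

\begin{proposition}\label{prop:count}
Consider the angular loss with $\sigma=0$, and let $\mu$ be uniform on $K$
independent draws from $\omega$. On average over these draws, every learner
satisfies
\[
\E R_\mu(\hat f)\ge\frac1{140}\cdot\frac n{n+m+m\min\{G,N/K\}} .
\]
\end{proposition}

\begin{proof}
Condition on the training and test operators, the randomness of the learner, the
indices of the atoms used for training and testing, and all atoms other than the
test atom $x$. Then $x$ is uniform. The output depends on $x$ only through
$M=m+m\min\{G,N_x\}$ signs or fewer, where $N_x$ counts the uses of $x$ in
training. Put $r=(n-1)/(4\pi e(n-1+M))$. By (F2) and (F3), the output is within
distance $r$ of $x$ with probability at most $2\cdot4^{1-n}\le1/2$. The
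conditional mean error is thus at least $r/2\ge n/(140(n+M))$. This bound is
convex and decreasing in $M$, and $\E M\le m+m\min\{G,N/K\}$.
\end{proof}

For these distributions, take for $\Q$ the sets of at most $K$ points from a
$1/m$-net. Then $\log|\Q|\le Kn\log(3m)$, and the minimum in
Corollary~\ref{cor:models} is $\mathcal O(\log(2K)/m)$. The corollary and the
proposition therefore agree up to logarithmic factors whenever
$\max\{1,n/m\}\le\min\{G,N/K\}\le n/\log(2K)$.

\section{Learning Algorithms}\label{sec:alg}

Both of our learners maintain a synthetic signal distribution $\nu$, train on it
with full supervision, and use the binary data to correct it. Training on
synthetic signals is also the idea behind the second term of the loss of
\citet{tj23}, but our results are not about that loss.

\begin{definition}[Test]
A test for $(\nu,A)$ is a function $\phi:\{-1,1\}^m\to(0,\infty)$ with
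$P_{A,\nu}[\phi]=1$.
\end{definition}

If $\nu=\mu$, Jensen's inequality gives $P_{A,\mu}[\log\phi]\le0$. A positive
value is therefore evidence against $\nu$. Suppose that we have a measurable rule
which assigns a test to each triple $(f,\nu,A)$ with $f\in\F$, and that all these
tests take values in a fixed compact subset of $(0,\infty)$.

Start with $\nu_1=\omega$ and with uniform weights $w(f)=1/|\F|$. For
$g=1,\dots,G$, do the following.
\begin{enumerate}
\item For each $f\in\F$, let $\phi_{g,f}$ be the test assigned to
$(f,\nu_g,A_g)$.
\item For $i=1,\dots,b$, form the current mixture and then update the weights:
\[
\psi_{g,i}=\sum_{f\in\F}w(f)\,\phi_{g,f},\qquad
w(f)\leftarrow w(f)\,\frac{\phi_{g,f}(y_{g,i})}{\psi_{g,i}(y_{g,i})} .
\]
\item Put $\bar\psi_g=\frac1b\sum_i\psi_{g,i}$, and update the synthetic
distribution:
\[
\nu_{g+1}(dx)=P_{A_g,x}[\bar\psi_g]\;\nu_g(dx).
\]
\end{enumerate}
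The weights are carried over from one operator to the next, and they always sum
to one. Each $\bar\psi_g$ is a test for $(\nu_g,A_g)$, so each $\nu_{g+1}$ is a
probability measure. Note that $\nu_g$ is independent of $A_g$.

\paragraph{Analysis of the updates.}
The next lemma says that no $f$ gathers much evidence against the sequence
$(\nu_g)$.

\begin{lemma}\label{lem:master}
For every $\mu$ and every $f\in\F$,
\[
\frac1G\sum_{g=1}^G\E\,P_{A_g,\mu}[\log\phi_{g,f}]\le\frac{\log|\F|}N+\frac HG=\Lambda .
\]
\end{lemma}

\begin{proof}
The final weight of $f$ is at most one, so
\[
\sum_{g,i}\log\phi_{g,f}(y_{g,i})\le\log|\F|+\sum_{g,i}\log\psi_{g,i}(y_{g,i}).
\]
Given the operators and the earlier binary vectors, the functions $\phi_{g,f}$
and $\psi_{g,i}$ are fixed and $y_{g,i}$ has law $P_{A_g,\mu}$. Taking
expectations and using the concavity of the logarithm, we get
\begin{equation}\label{eq:mix}
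b\sum_g\E\,P_{A_g,\mu}[\log\phi_{g,f}]
\le\log|\F|+b\sum_g\E\,P_{A_g,\mu}[\log\bar\psi_g].
\end{equation}
It remains to bound the last sum by $H$. Draw new noise vectors
$\xi_1',\dots,\xi_G'$ and set
\[
D(x)=\prod_{g=1}^G\bar\psi_g\big(\sign(A_gx+\sigma\xi_g')\big),\qquad
Z=\int D\,d\omega .
\]
The sum equals $\E\int\log D\,d\mu$. Averaging over the new noise gives
$\E_{\xi'}Z=\nu_{G+1}(\Sp)=1$, so $\E\log Z\le0$. Let $S(x)$ be the set of unit
vectors that share all $mG$ of these signs with $x$. Since $D$ is constant on
$S(x)$, we have $D(x)\,\omega(S(x))\le Z$. Hence
\[
\E\int\log D\,d\mu\le\int\E\log\frac1{\omega(S(x))}\,d\mu(x).
\]
By rotation invariance of the operators, the integrand on the right does not
depend on $x$. We may therefore replace $\mu$ by $\omega$. The right side then
becomes the expected entropy of the partition of $(\Sp,\omega)$ into the sets
$S(x)$. By (F2), at most $e^H$ of these sets have positive measure, so this
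entropy is at most $H$. Dividing \eqref{eq:mix} by $N=Gb$ finishes the proof.
\end{proof}

We now choose tests for which $f$ gathers evidence whenever it outperforms the
function trained on $\nu_g$.

\paragraph{Using all the measurements.}
For Theorem~\ref{thm:main}, let $\lambda=\sqrt{\Lambda/(120(1+\sigma^2))}$ and
$f_g\in\argmin_{f\in\F}R_{\nu_g}(f)$. Define
\[
V_{g,f}(y)=\lambda\big(U_{f_g}(y,A_g)-U_f(y,A_g)\big),
\]
and let $\tilde V_{g,f}$ be $V_{g,f}$ clipped to $[-\frac14,\frac14]$. The tests
are
\begin{equation}\label{eq:test1}
\phi_{g,f}=1+\tilde V_{g,f}-P_{A_g,\nu_g}[\tilde V_{g,f}]\in[\tfrac12,\tfrac32].
\end{equation}
The learner returns $f_g$ for a uniformly random $g$.

\paragraph{Using spare measurements.}
For Theorem~\ref{thm:fast}, let $\lambda=\epsilon/(8+4\epsilon)$. For
$m-j\le t<m$ and any input $(y,A)$, let $\nu_{g,t}(\cdot\mid y,A)$ be $\nu_g$
conditioned on the first $t$ bits. If these bits have probability zero, take
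$\nu_g$ itself. Let $f_{g,t}(y,A)$ be a measurably chosen minimizer over
$z\in\Sp$ of $\int d(z,x')\,\nu_{g,t}(dx'\mid y,A)$.

Write $a_1,\dots,a_m$ for the rows of $A_g$. We compare the predictions that
$f_{g,t}$ and $f$ make for the next bit:
\[
\Delta_t(y)=\mathbf 1\{y_{t+1}\ne\sign(a_{t+1}^\top f_{g,t}(y,A_g))\}
-\mathbf 1\{y_{t+1}\ne\sign(a_{t+1}^\top f(y,A_g))\}.
\]
Let $\bar\Delta_t(y)$ be the mean of this expression when $y_{t+1}$ is replaced
by $\sign(a_{t+1}^\top x')$ with $x'\sim\nu_{g,t}(\cdot\mid y,A_g)$. The tests
are
\begin{equation}\label{eq:test2}
\phi_{g,f}=\prod_{t=m-j}^{m-1}\big(1+\lambda(\Delta_t-\bar\Delta_t)\big).
\end{equation}
The factor with index $t$ lies in $[\frac56,\frac76]$ and depends only on
$y_1,\dots,y_{t+1}$. Under $P_{A_g,\nu_g}$, its conditional mean given
$y_1,\dots,y_t$ is one. The product is therefore a test. The learner returns
$f_{g,t}$ for a uniformly random pair $(g,t)$.

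\section{Conclusions and Future Work}

With Gaussian operators, a finite class of reconstruction functions can be learned
from binary measurements at the worst-case supervised rate, plus a term of order
$\sqrt{n/G}$ up to a logarithm. This holds for every distribution on the sphere.
Low dimension matters because it makes the best reconstruction accurate, but it is
not needed in order to learn that reconstruction.

Our learners keep a weight for every function in the class and integrate over the
sphere, so they are not practical. We do not know whether an efficient training
procedure has the same guarantees. Other questions that we leave open are the
case of an unknown noise level, an analogue for one operator and a group of
symmetries, and the number of operators needed when $m$ is comparable to $n$.

\begin{thebibliography}{99}
\small

\bibitem[Aronszajn(1950)]{aronszajn50}
N.~Aronszajn. Theory of reproducing kernels.
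\emph{Transactions of the American Mathematical Society}, 68(3):337--404, 1950.

\bibitem[Ball(1997)]{ball97}
K.~Ball. An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, pp.~1--58. Cambridge University Press, 1997.

\bibitem[Bora et~al.(2018)]{bora18}
A.~Bora, E.~Price, and A.~G. Dimakis.
AmbientGAN: Generative models from lossy measurements. In \emph{ICLR}, 2018.

\bibitem[Borwein and Chamberland(2007)]{borwein07}
J.~M. Borwein and M.~Chamberland. Integer powers of arcsin.
\emph{International Journal of Mathematics and Mathematical Sciences}, 2007.

\bibitem[Cover(1965)]{cover65}
T.~M. Cover. Geometrical and statistical properties of systems of linear
inequalities with applications in pattern recognition.
\emph{IEEE Transactions on Electronic Computers}, 14(3):326--334, 1965.

\bibitem[Csisz\'ar(1975)]{csiszar75}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and
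minimization problems. \emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Daras et~al.(2023)]{daras23}
G.~Daras, K.~Shah, Y.~Dagan, A.~Gollakota, A.~G. Dimakis, and A.~Klivans.
Ambient diffusion: Learning clean distributions from corrupted data.
In \emph{NeurIPS}, 2023.

\bibitem[Eldar(2009)]{eldar09}
Y.~C. Eldar. Generalized SURE for exponential families: Applications to
regularization. \emph{IEEE Transactions on Signal Processing}, 57(2):471--481, 2009.

\bibitem[Gopalan et~al.(2023)]{gopalan23}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability.
In \emph{ITCS}, 2023.

\bibitem[Hardt and Rothblum(2010)]{hardt10}
M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for
privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[Jacques et~al.(2013)]{jacques13}
L.~Jacques, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk.
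Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors.
\emph{IEEE Transactions on Information Theory}, 59(4):2082--2102, 2013.

\bibitem[Klug et~al.(2023)]{klug23}
T.~Klug, D.~Atik, and R.~Heckel. Analyzing the sample complexity of
self-supervised image reconstruction methods. In \emph{NeurIPS}, 2023.

\bibitem[Ma et~al.(2026)]{ma26}
J.~Ma, Y.~Wu, and Z.~Liu. Recovery guarantees for posterior sampling of one-bit
compressed sensing. arXiv:2610.11834, 2026.

\bibitem[Millard and Chiew(2023)]{millard23}
C.~Millard and M.~Chiew. A theoretical framework for self-supervised MR image
reconstruction using sub-sampling via variable density Noisier2Noise.
\emph{IEEE Transactions on Computational Imaging}, 9, 2023.

\bibitem[Sechaud et~al.(2025)]{sechaud25}
V.~Sechaud, J.~Scanvic, Q.~Barth\'elemy, P.~Abry, and J.~Tachella.
Equivariant splitting: Self-supervised learning from incomplete data.
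arXiv:2510.00929, 2025.

\bibitem[Shafer(2021)]{shafer21}
G.~Shafer. Testing by betting: A strategy for statistical and scientific
communication. \emph{Journal of the Royal Statistical Society A},
184(2):407--431, 2021.

\bibitem[Stein(1981)]{stein81}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Tachella et~al.(2022)]{tcd22}
J.~Tachella, D.~Chen, and M.~Davies. Unsupervised learning from incomplete
measurements for inverse problems. In \emph{NeurIPS}, 2022.

\bibitem[Tachella and Davies(2026)]{td26}
J.~Tachella and M.~Davies. Self-supervised learning from noisy and incomplete
data. arXiv:2601.03244, 2026.

\bibitem[Tachella and Jacques(2023)]{tj23}
J.~Tachella and L.~Jacques. Learning to reconstruct signals from binary
measurements alone. \emph{Transactions on Machine Learning Research}, 2023.
arXiv:2303.08691.

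\bibitem[Tsybakov(2009)]{tsybakov09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vovk(1990)]{vovk90}
V.~Vovk. Aggregating strategies. In \emph{COLT}, 1990.

\bibitem[Walder et~al.(2026)]{walder26}
B.~Walder, M.~Haltmeier, L.~Neumann, N.~Gruber, and G.~Hwang.
ELIPPS: Exact learning for inverse problems from partial self-supervision.
arXiv:2609.23683, 2026.

\bibitem[Yaman et~al.(2020)]{yaman20}
B.~Yaman, S.~A.~H. Hosseini, S.~Moeller, J.~Ellermann, K.~U\u{g}urbil, and
M.~Ak\c{c}akaya. Self-supervised learning of physics-guided reconstruction neural
networks without fully sampled reference data.
\emph{Magnetic Resonance in Medicine}, 84(6):3172--3191, 2020.

\bibitem[Yang and Barron(1999)]{yang99}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of
convergence. \emph{Annals of Statistics}, 27(5):1564--1599, 1999.

\end{thebibliography}

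\appendix

\section{Technical Lemmas}

For $x\in\Sp$, let $\Phi_x(a)=\E\sign(a^\top x+\sigma\xi_1)$ be the mean of the
bit measured with row $a$. We view $\Phi_x$ as an element of $L^2(\gamma)$. By
(F1),
\begin{equation}\label{eq:kernel}
\ip{\Phi_x}{\Phi_{x'}}=s\Big(\frac{\ip x{x'}}{1+\sigma^2}\Big).
\end{equation}

\begin{lemma}\label{lem:series}
The Taylor coefficients of $3s-s^3$ at zero are nonnegative, and its Taylor
series converges to it on $[-1,1]$.
\end{lemma}

\begin{proof}
Write $s(t)=\sum c_pt^p$ and $s(t)^3=\sum c_p'\,t^p$, with sums over odd $p$. The
$c_p$ are positive and sum to one, so both series converge absolutely on
$[-1,1]$. With $t=\sin\theta$ we have $s=2\theta/\pi$ and
$\partial_\theta^2=(1-t^2)\partial_t^2-t\partial_t$. Comparing coefficients in
the identities $\partial_\theta^2s=0$ and
$\partial_\theta^2s^3=\frac{24}{\pi^2}s$ gives
\[
(p+1)(p+2)\,c_{p+2}=p^2c_p,\qquad
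(p+1)(p+2)\,c_{p+2}'=p^2c_p'+\frac{24}{\pi^2}c_p .
\]
Hence $c_{p+2}'/c_{p+2}=c_p'/c_p+24/(\pi^2p^2)$. Since $c_1'=0$ and
$\sum_{p\text{ odd}}p^{-2}=\pi^2/8$, we conclude that $c_p'\le3c_p$.
\end{proof}

\begin{lemma}\label{lem:three}
There is a linear operator $T:L^2(\gamma^{\otimes3})\to L^2(\gamma)$ with
$\|T\|\le\sqrt3$ such that
\[
\ip{Th}{\Phi_x}=\ip h{\Phi_x^{\otimes3}}
\qquad\text{for all }h\in L^2(\gamma^{\otimes3})\text{ and }x\in\Sp .
\]
\end{lemma}

\begin{proof}
Each power $\ip x{x'}^p$ is a positive semidefinite kernel. By
\eqref{eq:kernel} and Lemma~\ref{lem:series}, so is
$3\ip{\Phi_x}{\Phi_{x'}}-\ip{\Phi_x}{\Phi_{x'}}^3$. This means that
\[
\Big\|\sum_ir_i\Phi_{x_i}^{\otimes3}\Big\|^2\le3\,\Big\|\sum_ir_i\Phi_{x_i}\Big\|^2
\]
for all finite families of reals $r_i$ and unit vectors $x_i$. The map
$\Phi_x\mapsto\Phi_x^{\otimes3}$ therefore extends to a linear operator of norm
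at most $\sqrt3$ on the closed span of the $\Phi_x$. Extend it by zero on the
orthogonal complement, and let $T$ be its adjoint.
\end{proof}

\section{Unbiased Estimate Proof}\label{app:ure}

\begin{proof}[Proof of Theorem~\ref{thm:ure}]
Put $v=1+\sigma^2$. Both losses can be written as
\[
\ell(z,x)=\alpha(z)-\ip{\beta_z}{\Phi_x},\qquad
|\alpha(z)|\le\tfrac12,\qquad\|\beta_z\|_{L^2(\gamma)}^2\le\frac{\pi v}8 .
\]
For the angular loss, take $\alpha=\frac12$ and $\beta_z=\frac12\Phi_z$. For the
squared loss, take $\alpha(z)=\frac14(1+\|z\|^2)$ and
$\beta_z(a)=\sqrt{\pi v/8}\;a^\top z$, and use
$\int(a^\top z)\Phi_x(a)\,d\gamma(a)=\sqrt{2/(\pi v)}\,\ip zx$.

Freeze the rows $a_3,\dots,a_m$ and the bits $y_3,\dots,y_m$. Expanding in the
two remaining bits, write
\[
\beta_{f(y,A)}(a_0)=h_0+y_1h_1+y_2h_2+y_1y_2h_3 ,
\]
where each $h_i$ is a function of $(a_1,a_2,a_0)$. By Parseval's identity on
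$\{-1,1\}^2$, we have $\sum_i\|h_i\|^2\le\pi v/8$ in $L^2(\gamma^{\otimes3})$.
Define
\begin{align*}
u_1(a)&=\iint h_0(a',a'',a)\,d\gamma(a')\,d\gamma(a'')+(Th_3)(a),\\
u_2(a,a')&=\int\big(h_1(a,a'',a')+h_2(a'',a,a')\big)\,d\gamma(a''),
\end{align*}
and set
\[
U_f(y,A)=\alpha(f(y,A))-y_1u_1(a_1)-y_1y_2\,u_2(a_1,a_2).
\]
As elements of separable $L^2$ spaces, $u_1$ and $u_2$ depend measurably on the
frozen variables. They therefore have jointly measurable versions, which we use.
They do not depend on $x$.

Fix $x$, and let $\E'$ denote expectation given the frozen variables. Under
$\E'$, the rows $a_1,a_2$ are independent standard Gaussian vectors. Given these
rows, the bits $y_1,y_2$ are independent with means $\Phi_x(a_1)$ and
$\Phi_x(a_2)$. Writing $\Phi=\Phi_x$, we obtain
\begin{align*}
\E'\ip{\beta_{f(y,A)}}\Phi
&=\ip{h_0}{1\otimes1\otimes\Phi}+\ip{h_1}{\Phi\otimes1\otimes\Phi}
+\ip{h_2}{1\otimes\Phi\otimes\Phi}+\ip{h_3}{\Phi^{\otimes3}}\\
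&=\ip{u_1}\Phi+\ip{u_2}{\Phi\otimes\Phi}\\
&=\E'\big[y_1u_1(a_1)+y_1y_2\,u_2(a_1,a_2)\big],
\end{align*}
where the second equality uses Lemma~\ref{lem:three}. Thus $U_f$ is unbiased.

Integrating out a variable does not increase the $L^2$ norm. The triangle and
Cauchy--Schwarz inequalities therefore give
\[
(\E'U_f^2)^{1/2}\le\tfrac12+\|h_0\|+\|h_1\|+\|h_2\|+\sqrt3\,\|h_3\|
\le\tfrac12+\sqrt{\frac{6\pi v}8}\le\sqrt{5v}. \qedhere
\]
\end{proof}

\section{Upper Bound Proofs}\label{app:upper}

In both proofs we fix $f\in\F$ and write $\E_g$ for expectation given the first
$g-1$ operators and their data. Under $\E_g$, the measure $\nu_g$ is fixed and
$A_g$ is a Gaussian operator. We use the inequality $\log(1+u)\ge u-u^2$, which
holds for $u\ge-1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $V=V_{g,f}$, $\tilde V=\tilde V_{g,f}$ and $v=1+\sigma^2$. By
Theorem~\ref{thm:ure}, for both $\nu=\mu$ and $\nu=\nu_g$,
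\[
\E_gP_{A_g,\nu}[V]=\lambda\big(R_\nu(f_g)-R_\nu(f)\big),\qquad
\E_gP_{A_g,\nu}[V^2]\le20v\lambda^2 .
\]
Since $|u|-\frac14\le u^2$ for all real $u$, we have $|V-\tilde V|\le V^2$. The
choice of $f_g$ gives $R_{\nu_g}(f_g)\le R_{\nu_g}(f)$. Hence
\[
\E_gP_{A_g,\mu}[\tilde V]\ge\lambda\big(R_\mu(f_g)-R_\mu(f)\big)-20v\lambda^2,
\qquad
\E_gP_{A_g,\nu_g}[\tilde V]\le20v\lambda^2 .
\]
By \eqref{eq:test1} and $|\tilde V|\le|V|$, we also have
\[
\E_gP_{A_g,\mu}[(\phi_{g,f}-1)^2]
\le2\,\E_gP_{A_g,\mu}[V^2]+2\,\E_gP_{A_g,\nu_g}[V^2]\le80v\lambda^2 .
\]
Together, these three bounds give
\[
\E_gP_{A_g,\mu}[\log\phi_{g,f}]\ge\lambda\big(R_\mu(f_g)-R_\mu(f)\big)-120v\lambda^2 .
\]
Averaging over $g$ and applying Lemma~\ref{lem:master}, we obtain
\[
\E R_\mu(\hat f)-R_\mu(f)\le\frac\Lambda\lambda+120v\lambda
=2\sqrt{120v\Lambda}\le22\sqrt{v\Lambda}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
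Let $x\sim\mu$ be a new signal and $y=\sign(A_gx)$. Fix $t$ with $m-j\le t<m$.
Under $\E_g$, condition further on $x$ and on the rows $a_1,\dots,a_t$ of $A_g$.
This fixes $z=f_{g,t}(y,A_g)$, $z'=f(y,A_g)$ and the measure
$\nu_{g,t}(\cdot\mid y,A_g)$, while $a_{t+1}$ is still Gaussian. By (F1) and the
choice of $z$,
\begin{align*}
\E_{a_{t+1}}\Delta_t&=d(z,x)-d(z',x),\\
\E_{a_{t+1}}\bar\Delta_t&=\int\big(d(z,x')-d(z',x')\big)\,\nu_{g,t}(dx'\mid y,A_g)\le0 .
\end{align*}
Both $\Delta_t$ and $\bar\Delta_t$ lie in $[-1,1]$, and both vanish unless
$a_{t+1}$ separates $z$ from $z'$. Thus
\[
\E_{a_{t+1}}(\Delta_t-\bar\Delta_t)^2\le4d(z,z')\le4d(z,x)+4d(z',x).
\]
Summing the logarithms of the factors in \eqref{eq:test2} gives
\[
\E_gP_{A_g,\mu}[\log\phi_{g,f}]
\ge\lambda\sum_{t=m-j}^{m-1}\big((1-4\lambda)R_\mu(f_{g,t})-(1+4\lambda)R_\mu(f)\big).
\]
By Lemma~\ref{lem:master},
\[
\E R_\mu(\hat f)\le\frac{1+4\lambda}{1-4\lambda}R_\mu(f)
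+\frac{\Lambda}{j\lambda(1-4\lambda)} .
\]
For $\lambda=\epsilon/(8+4\epsilon)$, the first ratio equals $1+\epsilon$, and
$\lambda(1-4\lambda)=\epsilon/(2(2+\epsilon)^2)\ge\epsilon/18$.
\end{proof}

\section{Lower Bound Proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lceil C_1\kappa\log(2\kappa)\rceil$, where the absolute constant $C_1$ is
large enough that
\begin{equation}\label{eq:L}
\frac{5\kappa\log(eL+e)}L\le10^{-4}\qquad\text{for all }\kappa\ge1 .
\end{equation}
Set
\[
K=L2^m,\qquad\tau=3\sqrt{m/n},\qquad\theta=\sqrt{2\tau},\qquad r=m^{-1/4}.
\]
Below, $o(1)$ refers to $n\to\infty$, uniformly over the permitted $m$ and $G$.
For large $n$ we have $L\le n^{1/6}$, $K\le e^m$ and $m\theta\le\sqrt6$. The
quantities $m\tau$, $L\tau$, $L\theta$, $r$ and $e^{-rm}/\tau$ are all $o(1)$.

Let $\mu$ be uniform on independent atoms $x_1,\dots,x_K\sim\omega$. It suffices
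to prove the bound on average over these atoms. Let $\mathcal E$ be the event
that $|\ip{x_k}{x_l}|\le\tau$ for all $k\ne l$. By (F3),
$\Prob(\mathcal E^c)\le K^2e^{-9m/2}$, so $K\,\Prob(\mathcal E^c)=o(1)$. We
measure a function by its advantage over a random guess,
\[
\adv(f)=1-2R_\mu(f)=\E_{x,A}\,s(\ip{f(y,A)}x).
\]

\emph{Step 1: the advantage when the atoms are known.}
Fix atoms in $\mathcal E$. By (F1), two atoms have the same code under a new
operator with probability at most $2^{-m}e^{m\tau}$. The expected number of atoms
with the same code as a given atom, including that atom, is thus at most
$1+Le^{m\tau}\le3L$. With probability at least $1/2$, this number is at most
$6L$.

For a code shared by $p\le6L$ atoms, return their normalized sum. Since
$p\tau\le1/2$, the sum has inner product at least $1/2$ with each of these atoms,
and its squared norm is at most $3p/2\le9L$. The output therefore has inner
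product at least $1/(6\sqrt L)$ with each of them. For any other code, return a
fixed unit vector or its negative, whichever contributes a nonnegative advantage.
Using $s(t)\ge2t/\pi$, we get
\[
\sup_f\adv(f)\ge\frac1{6\pi\sqrt L}\quad\text{on }\mathcal E .
\]
Outside $\mathcal E$ the supremum is nonnegative.

Moving every atom by at most $\delta$ in the metric $d$ changes the risk of every
function by at most $(m+1)\delta$. By compactness, there is a finite class $\F$,
depending only on $n$, $m$ and $K$, such that
$\min_{f\in\F}R_\mu(f)\le\inf_fR_\mu(f)+1/n$ for every choice of atoms. We fix
this class.

\emph{Step 2: the advantage of a learner.}
Let $\mathcal D=(A_g,P_{A_g,\mu})_{g\le G}$ and $\bar\mu=\E[\mu\mid\mathcal D]$.
Since $\mathcal D$ is symmetric in the atoms, $\bar\mu$ is the conditional law of
each $x_k$. Let $(x_k')_{k\le K}$ be a conditionally independent copy of
$(x_k)_{k\le K}$ given $\mathcal D$. For a new operator $A$, define
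\[
M_y=\int\Phi_x\,\mathbf 1\{\sign(Ax)=y\}\,d\bar\mu(x)\in L^2(\gamma).
\]
The output $\hat f$ is conditionally independent of the atoms given $\mathcal D$.
By \eqref{eq:kernel} and the Cauchy--Schwarz inequality,
\[
\E\adv(\hat f)=\E\sum_y\ip{\Phi_{\hat f(y,A)}}{M_y}
\le\Big(2^m\,\E\sum_y\|M_y\|^2\Big)^{1/2}.
\]
Put $\chi(t)=s(t)\big(\frac{1+s(t)}2\big)^m$. Expanding the squares and averaging
over $A$ with (F1), we find
\[
2^m\,\E\sum_y\|M_y\|^2
=2^m\,\E\iint\chi(\ip x{x'})\,d\bar\mu(x)\,d\bar\mu(x')
=\frac1L\,\E\sum_{k=1}^K\chi(\ip{x_k}{x_1'}).
\]
The event $\mathcal E^c$ contributes at most $K\,\Prob(\mathcal E^c)=o(1)$ to the
last expectation. On $\mathcal E$, we split the atoms into three groups.
\begin{itemize}
\item The atoms with $\ip{x_k}{x_1'}\le\theta$ contribute at most
$K\theta\,2^{-m}e^{m\theta}=L\theta e^{m\theta}=o(1)$.
\item If $p$ atoms have $\ip{x_k}{x_1'}>\theta$, the norm of their sum gives
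$p^2\theta^2\le p+p^2\tau$, so $p\le1/\tau$. Those among them with
$d(x_k,x_1')>r$ contribute at most $e^{-rm}/\tau=o(1)$.
\item At most one atom has $d(x_k,x_1')\le r$, because the atoms are nearly
orthogonal. It contributes at most one.
\end{itemize}
The two copies of the atoms are exchangeable, so we conclude that
\begin{equation}\label{eq:adv}
\E\adv(\hat f)\le\sqrt{\frac{q+o(1)}L},\qquad
q=\Prob\big(d(x_k',x_1)\le r\text{ for some }k\big).
\end{equation}

\emph{Step 3: the data do not locate the atoms.}
The operators are independent of the atoms. Each law $P_{A_g,\mu}$ is determined
by $2^m$ counts that sum to $K$, so it takes at most
$\binom{K+2^m}{2^m}\le(eL+e)^{2^m}$ values. The atoms are independent and play
symmetric roles, so the mutual information satisfies
\[
I\big(x_1;(x_k')_k\big)\le I(x_1;\mathcal D)
\le\frac1KI\big((x_k)_k;\mathcal D\big)\le\frac GL\log(eL+e).
\]
If $x_1$ were independent of $(x_k')_k$, the event defining $q$ would have
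probability $q_0\le K(\pi r)^{n-1}$ by (F3). For large $n$, this gives
$\log(1/q_0)\ge\frac15n\log m$. The data processing inequality, applied to the
indicator of this event, gives
\[
q\log(1/q_0)\le I\big(x_1;(x_k')_k\big)+\log2 .
\]
Since $G\le\kappa n\log m$, it follows from \eqref{eq:L} that
$q\le10^{-4}+o(1)$.

Combining this with Step 1 and \eqref{eq:adv}, the average excess risk is at
least
\[
\frac1{2\sqrt L}\Big(\frac1{6\pi}-\frac1{100}-o(1)\Big)-\frac1n\ \ge\ \frac1{50\sqrt L}
\]
for large $n$. As $L\lesssim\kappa\log(2\kappa)$, the theorem follows.
\end{proof}

\end{document}
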